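# Removing data duplication from any quantum neural network with sublinearly many shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network can generate nonlinearity by measuring $k$ copies of its input jointly. Duplication-free networks avoid this, but their universality does not say how many measurement shots they need. For an arbitrary $k$-copy network on $d$-dimensional inputs, known single-copy methods use order $d$ shots. We show that this cost is sublinear for every fixed $k$. An explicit adaptive network that measures $m<k$ copies at a time reproduces the output of any $k$-copy network, on any pure or mixed input, with $\tilde O(d^{1-1/(2j+1)})$ shots, where $j=k-m$. Some networks require $\tilde\Omega(d^{1-1/(j+1)})$ shots, so the worst-case cost of removing $j$ duplicates is $d^{1-\Theta(1/j)}$. The lower exponent is attained when the input is compared with a known reference state. Adaptivity is essential: single-copy networks with fixed circuits need $\tilde\Omega(d)$ shots already for $k=2$.

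## I. Introduction

Measurement probabilities are linear in a quantum state, whereas most functions of interest in machine learning are not. Quantum circuit learning (QCL) [1] and the circuit-centric quantum classifier (CCQ) [2] resolve this by preparing several copies of the data. Such a quantum neural network (QNN) computes

$$q_O(\rho)=\operatorname{Tr}(O\rho^{\otimes k}),\qquad O=O^\dagger,\quad \|O\|\le1, \tag{1}$$

where $\rho$ is a state on $\mathbb C^d$ and $O$ combines the trained circuit with the measured observable.

Hou, Zhou, Li, Jin and Wang [3] proposed a duplication-free QNN (DQNN), which holds one copy at a time and obtains its nonlinearity classically. They proved that it is universal. Their cost estimate, however, contains a number of observables that depends on the target and is not bounded. This leaves open how many shots are needed to replace a given $k$-copy network by a duplication-free one.

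Classical shadows [4] give the general bound $O(d)$ at fixed $k$ and accuracy. Sublinear bounds are known for targets built from permutation operators. Purity and overlap cost $\Theta(\sqrt d)$ shots [5,6]. Li et al. [7] estimate $\operatorname{Tr}\rho^k$ with $O(d^{1-1/k})$ shots, and name the general function (1) as a direction for further work. Liu [8] showed that the optimal adaptive cost of $\operatorname{Tr}\rho^k$ is $\Theta(d^{s/(s+1)})$ with $s=\lceil\log_2k\rceil$. Separations between different numbers of copies appear in [9–11]. These results leave open whether some observable on a fixed number of copies requires linearly many shots.

Our main result is that none does. We construct a network that removes the duplicates from an arbitrary observable by learning and subtracting, one at a time, the terms that make the shadow estimator noisy. The statement is analogous to the sublinear classical simulation of constant-query quantum algorithms [12]. Lower bounds show that the saving in the exponent is optimal within a factor of two. We do not close this factor for general estimation.

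## II. Two types of duplication-free designs

An *$m$-copy network* performs a sequence of *shots*. Each shot is an arbitrary measurement on at most $m$ fresh copies of $\rho$, and only classical information is kept between shots. The duplication-free case is $m=1$.

In a *fixed* design, all measurements are chosen, possibly at random, before any outcome is seen. A trained DQNN is of this type, whatever its depth or activation function. In an *adaptive* design, measurements may depend on earlier outcomes.

We count shots, not gates or classical operations. The constants $C_k,c_k>0$ depend only on $k$, and $C$ denotes an absolute constant. Their values may change between lines. Tildes hide powers of $\log d$, and $d\ge2$.

If $K$ acts on several registers and $X$ acts on a subset $S$ of them, we write

$$K[X]=\operatorname{Tr}_S\big(K(X\otimes I)\big).$$

A *shadow* $\hat\rho$ is the average of $(d+1)|v\rangle\langle v|-I$ over the outcomes $v$ of $n$ shots in independent Haar-random bases [4]. It is an unbiased estimate of $\rho$. Throughout,

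$$D=1+3d/n .$$

The standard fixed design substitutes independent shadows for all $k$ copies in (1). Its variance is at most $D^k-1$, which gives the $O(d)$ bound.

An adaptive design can instead substitute shadows for $k-m$ copies and measure the remaining observable directly. This alone is not enough. In the Hoeffding decomposition [13] of its error, each set $W$ of substituted registers contributes a variance of order $(d/n)^{|W|}$ times a coefficient that depends on the unknown state. To work with $n\ll d$, we must make all these coefficients small.

## III. The adaptive network and its sample complexity

We treat any finite family of observables at once. The network consists of stages, each of which lowers the number of copies by $m$, or to zero.

A stage receives Hermitian operators $K=(K_1,\dots,K_J)$ on $\ell\ge1$ registers. Put $\|K\|=\max_w\|K_w\|$ and $h=\max(\ell-m,0)$. The last $\ell-h$ registers form the *block*, which can be measured in one shot.

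Let $\{e_b\}$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $d\times d$ matrices. For $S\subseteq[h]=\{1,\dots,h\}$ and an index $a=(w,(b_i)_{i\in S})$, define

$$F_a=\frac{K_w\big[\bigotimes_{i\in S}e_{b_i}\big]}{\sqrt{Jd^{|S|}}},\qquad \mu_S(K)=\Big(\operatorname{Tr}F_a\rho^{\otimes(\ell-|S|)}\Big)_a. \tag{2}$$

The operators $F_a$ are known and act on the registers outside $S$. The vectors $\mu_S(K)$ are the unknown Hoeffding coefficients.

The stage visits every $S\subseteq[h]$ in order of non-increasing size, ending with the empty set. At $S$ it performs the following steps on the current family $K$.

1. For each $i\in U=[h]\setminus S$, take a fresh shadow $\hat\rho_i$. Form the block observables $T_a=F_a[\bigotimes_{i\in U}\hat\rho_i]$.
2. For $t=1,\dots,n$, draw a standard Gaussian vector $g_t$ and measure $\sum_ag_{t,a}T_a$ on fresh copies, obtaining an eigenvalue $y_t$. Set $Y=n^{-1}\sum_ty_tg_t$.
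3. Compute a density matrix $\sigma$ on the registers outside $S$ that minimizes $\sum_a(Y_a-\operatorname{Tr}F_a\sigma)^2$.
4. Replace each $K_w$ by $K_w-K_w[\sigma]\otimes I$.

The subtracted operators sum to $A_w\otimes I$, where $A_w$ acts on the first $h$ registers. The family $A$ is passed to the next stage. When no registers remain, the $A_w$ are numbers, and they are the output.

Three properties make this work. Step 3 is a least-squares problem whose own statistical cost depends only logarithmically on the dimension. The shadow noise in step 1 is controlled by the coefficients of larger sets, which have already been made small. Finally, step 4 keeps the operators bounded and does not disturb those earlier coefficients.

The idea of cancelling Hoeffding terms with a preliminary estimate is familiar from higher-order influence functions [14]. Step 3 is a form of projected least squares, as used in tomography [15].

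**Theorem 1.** *Let $1\le m<k$ and $j=k-m$. Let $O_1,\dots,O_J$ be any observables as in (1). For every $n\ge1$, the network above uses at most $C_kn$ shots, and for every state $\rho$ its outputs $\hat q_w$ satisfy*

$$\mathbb E\,\frac1J\sum_{w=1}^J\big(\hat q_w-q_{O_w}(\rho)\big)^2\le C_k\Big(1+\frac{3d}n\Big)^{j}\frac{\log d}{\sqrt n}. \tag{3}$$

*In particular, root-mean-square error $\epsilon\in(0,1)$ is reached with at most*

$$C_k\left[d^{\,1-\frac1{2j+1}}\Big(\frac{\log d}{\epsilon^2}\Big)^{\frac2{2j+1}}+\frac{\log^2d}{\epsilon^4}\right]$$

*shots.*

The proof is in Appendix B. The number of adaptive rounds depends only on $k$. The bound is also independent of $J$, so one run predicts a variational model in mean square over any finite list of parameter settings.

Taking $O$ to be the acceptance operator of a test and applying Markov's inequality gives the following.

**Corollary 1.** *Any promise problem on $d$-dimensional states that can be decided with success probability $2/3$ from $k\ge2$ jointly measured copies can be decided with success probability $2/3$ from $C_kd^{1-1/(2k-1)}\log d$ adaptive single-copy shots.*

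## IV. Performance comparison among QNN models

We next limit how far Theorem 1 can be improved. Say that a network *evaluates* $q_O$ on a set of inputs if, on each of them, its error is at most $1/5$ with probability at least $2/3$.

**Theorem 2.** *Fix $1\le m<k$, put $j=k-m$, and let $d$ be sufficiently large. For each statement below, there is an observable $O$ as in (1) for which it holds.*

*(a) Every adaptive $m$-copy network that evaluates $q_O$ on all states uses at least $c_kd^{1-1/(j+1)}/\log^3d$ shots. The same bound holds for distinguishing $\rho=I/d$ from $q_O(\rho)\ge q_O(I/d)+0.99$ with success probability $2/3$.*

*(b) Every adaptive $m$-copy network that evaluates $q_O$ on all pure states uses at least $c_kd^{j/(2j+1)}/\log^3d$ shots.*

*(c) Every fixed single-copy network that evaluates $q_O$ on all states uses at least $c_kd/\log^3d$ shots.*

The proof is in Appendix C. Part (c) uses a classical pointer to a hard observable. The exponential benefit of adaptivity in related shadow-tomography tasks is known [16].

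Table I summarizes the comparison. Part (b) shows that removing even one duplicate can cost exponentially many shots in the number of qubits, even on pure inputs.

| Model and task | Copies per shot | Lower bound | Upper bound |
|---|---|---|---|
| QCL or CCQ, evaluation | $k$ | $1$ | $1$ |
| Best fixed design, evaluation | $1$ | $d$ | $d$ |
| Adaptive design, evaluation | $k-j$ | $d^{1-1/(j+1)}$ | $d^{1-1/(2j+1)}$ |
| Adaptive design, recognition (Sec. V) | $k-j$ | $d^{1-1/(j+1)}$ | $d^{1-1/(j+1)}$ |

*Table I. Worst-case numbers of shots at fixed $k$ and accuracy, omitting constants and logarithms.*

## V. Recognition of a reference state

In anomaly detection, the normal input $\sigma$ is known, and the task is to notice when the network output departs from its normal value. The correction in step 4 can then be computed instead of learned, and Theorem 2(a) becomes tight up to logarithms.

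**Theorem 3.** *Let $1\le m<k$, $j=k-m$ and $0<\epsilon<1$. For every $O$ as in (1) and every known state $\sigma$, an adaptive $m$-copy network distinguishes $\rho=\sigma$ from $|q_O(\rho)-q_O(\sigma)|\ge\epsilon$, with success probability $2/3$, using at most*

$$C_k\Big(d^{\,1-\frac1{j+1}}\epsilon^{-\frac2{j+1}}+\epsilon^{-2}\Big)$$

*shots.*

The proof is in Appendix D.

## VI. Conclusion

Every QNN with a fixed number of duplicates has a duplication-free replacement whose shot count is sublinear in the input dimension. The worst-case cost of removing $j$ duplicates is $d^{1-\Theta(1/j)}$, with constants in the exponent that do not depend on how many copies remain. For single-copy networks, any polynomial saving over $d$ requires feedback from the classical processor to the quantum one.

The exact exponent for evaluation is not determined here. We conjecture that it is $1-1/(j+1)$, as for recognition. Our constants grow doubly exponentially with $k$, and the adaptive measurements need not have shallow circuits. It would be useful to identify architectures for which they do.

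## Appendix A: Random measurement method

**Lemma 1.** *Let $\hat\rho$ be a shadow and $z=\hat\rho-\rho$.*

*(i) The matrix $z$ is traceless and has mean zero. Its coordinates $\operatorname{Tr}(ze_b)$ have covariance matrix at most $(3/n)I$.*

*(ii) For Hermitian $K$ and independent shadows on $s$ of its registers,*

$$\mathbb E\,K[\hat\rho_1\otimes\cdots\otimes\hat\rho_s]^2\preceq K^2[\theta^{\otimes s}],\qquad \theta=\rho+\tfrac3nI,\quad\operatorname{Tr}\theta=D.$$

*(iii) There is an absolute constant $p_0>0$ such that $\Pr(\operatorname{Tr}Xz\ge0)\ge p_0$ for every Hermitian $X$.*

*Proof.* (i) We recall the calculation of [4]. One outcome $v$ has density $d\langle v|\rho|v\rangle$ with respect to the uniform measure on the sphere, and

$$\int|v\rangle\langle v|^{\otimes s}dv=\frac{\sum_{\pi\in S_s}\pi}{d(d+1)\cdots(d+s-1)}. \tag{4}$$

For traceless Hermitian $X$, put $V=(d+1)\langle v|X|v\rangle$. Equation (4) gives

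$$\mathbb EV=\operatorname{Tr}X\rho,\qquad \mathbb EV^2=\frac{d+1}{d+2}\big(\operatorname{Tr}X^2+2\operatorname{Tr}\rho X^2\big).$$

Hence $\frac34\operatorname{Tr}X^2\le\operatorname{Var}V\le3\operatorname{Tr}X^2$. Averaging $n$ shots proves (i).

(ii) Expanding $K$ in the basis $\{I/\sqrt d\}\cup\{e_b\}$ of the first register shows that $\sum_bK[e_b]^2\preceq K^2[I]$. The Kadison–Schwarz inequality gives $K[\rho]^2\preceq K^2[\rho]$. By (i),

$$\mathbb EK[\hat\rho]^2=K[\rho]^2+\mathbb EK[z]^2\preceq K^2[\rho]+\frac3n\sum_bK[e_b]^2\preceq K^2[\theta].$$

Contraction with $\theta$ preserves operator order, so we can repeat this on each register.

(iii) We may take $X$ traceless and nonzero. Use (4) with $s=5$. Each of the 120 terms in $\mathbb EV^4$ has absolute value at most $(\operatorname{Tr}X^2)^2$. With the lower bound on the variance, this shows that $Z=V-\mathbb EV$ satisfies $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$ for an absolute $\kappa\ge3$.

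The same inequality then holds for an average of independent copies, and hence for $Z=\operatorname{Tr}Xz$. Hölder's inequality and $\mathbb EZ=0$ give

$$\mathbb EZ^2/\kappa\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\,\Pr(Z\ge0).$$

Take $p_0=1/(4\kappa)$. ∎

We also use the following matrix inequality [17, Theorem 4.1]. Let $B_a$ be fixed Hermitian $p\times p$ matrices, let $v=\|\sum_aB_a^2\|$, and let the $\xi_a$ be independent standard Gaussians or independent uniform signs. Then $\Pr(\|\sum_a\xi_aB_a\|\ge t)\le2p\,e^{-t^2/(2v)}$. Integration gives

$$\Big(\mathbb E\Big\|\sum_a\xi_aB_a\Big\|^4\Big)^{1/4}\le C\sqrt{v\log(2p)}. \tag{5}$$

## Appendix B: Proof of Theorem 1

Write $|\cdot|$ for the Euclidean norm and $L=\log(2d^k)$. We first analyze one visit.

**Lemma 2.** *Condition on everything before the visit to $S$. Let $K$ and $K'$ be the families before and after that visit, and let $U=[h]\setminus S$. Then:*

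*(i) $\|K'\|\le2\|K\|$.*

*(ii) $\mu_{S'}(K')=\mu_{S'}(K)$ whenever $S'\not\subseteq S$.*

*(iii)*
$$\mathbb E|\mu_S(K')|^2\le\sum_{\emptyset\ne W\subseteq U}\Big(\frac{3d}n\Big)^{|W|}|\mu_{S\cup W}(K)|^2+C\|K\|^2\frac{LD^{|U|/2}}{\sqrt n}. \tag{6}$$

*Proof.* Contraction with a state does not increase the operator norm, which proves (i).

For (ii), choose $i\in S'\setminus S$. The subtracted operator acts as the identity on register $i$. Its contraction with any traceless $e_{b_i}$ therefore vanishes.

For (iii), expand $K_w$ in the product basis on $S$, as in Lemma 1(ii). This gives

$$\sum_aF_a^2\preceq\frac1{Jd^{|S|}}\sum_w\operatorname{Tr}_SK_w^2\preceq\|K\|^2I. \tag{7}$$

Write $F(x)=\sum_ax_aF_a$, and define

$$\mu=\mu_S(K),\qquad\tilde\mu_a=\operatorname{Tr}T_a\rho^{\otimes(\ell-h)},\qquad\hat\mu_a=\operatorname{Tr}F_a\sigma .$$

By step 4, $\mu_S(K')=\mu-\hat\mu$.

*The projection.* The vector $\hat\mu$ is the Euclidean projection of $Y$ onto the compact convex set $\{(\operatorname{Tr}F_a\tau)_a:\tau\text{ a state}\}$. This set contains $\mu$, so $\langle Y-\hat\mu,\mu-\hat\mu\rangle\le0$. Therefore

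$$\begin{aligned}|\hat\mu-\mu|^2&\le\langle Y-\mu,\hat\mu-\mu\rangle\\&=\langle\tilde\mu-\mu,\hat\mu-\mu\rangle+\operatorname{Tr}\Big(F(Y-\tilde\mu)\big(\sigma-\rho^{\otimes(\ell-|S|)}\big)\Big)\\&\le\tfrac12|\tilde\mu-\mu|^2+\tfrac12|\hat\mu-\mu|^2+2\|F(Y-\tilde\mu)\|.\end{aligned}$$

It follows that

$$|\hat\mu-\mu|^2\le|\tilde\mu-\mu|^2+4\|F(Y-\tilde\mu)\|. \tag{8}$$

*The shadow noise.* Substitute $\hat\rho_i=\rho+z_i$ to obtain

$$\tilde\mu_a-\mu_a=\sum_{\emptyset\ne W\subseteq U}\operatorname{Tr}F_a\Big(\bigotimes_{i\in W}z_i\otimes\rho^{\otimes(\ell-|S|-|W|)}\Big),$$

with each factor placed on its own register. Terms with different $W$ are orthogonal in expectation, because the $z_i$ are independent and centered.

By Lemma 1(i), the coordinates of $\bigotimes_{i\in W}z_i$ in the basis $\bigotimes_{i\in W}e_{b_i}$ have second-moment matrix at most $(3/n)^{|W|}I$. By (2), their coefficients in the sum above are the entries of $d^{|W|/2}\mu_{S\cup W}(K)$. Hence

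$$\mathbb E|\tilde\mu-\mu|^2\le\sum_{\emptyset\ne W\subseteq U}(3d/n)^{|W|}|\mu_{S\cup W}(K)|^2. \tag{9}$$

*The measurement noise.* Condition also on the shadows. The pairs $(g_t,y_t)$ are independent and identically distributed, with

$$\mathbb E[y\mid g]=\langle g,\tilde\mu\rangle,\qquad\mathbb E[y^2\mid g]=g^TQg,$$

where $Q_{ab}=\operatorname{Re}\operatorname{Tr}(T_aT_b\rho^{\otimes(\ell-h)})$ is positive semidefinite. In particular, $\mathbb EY=\tilde\mu$.

Symmetrize with independent signs $\xi_t$, and apply (5) conditionally on the pairs:

$$\mathbb E\|F(Y-\tilde\mu)\|\le\frac2n\mathbb E\Big\|\sum_t\xi_ty_tF(g_t)\Big\|\le C\sqrt{\frac Ln}\,\Big(\mathbb E\,y^2\|F(g)\|^2\Big)^{1/2}.$$

A Gaussian quadratic form satisfies $\mathbb E(g^TQg)^2\le3(\operatorname{Tr}Q)^2$. The Cauchy–Schwarz inequality, (5) and (7) then give

$$\mathbb E\,y^2\|F(g)\|^2=\mathbb E\,(g^TQg)\|F(g)\|^2\le CL\|K\|^2\operatorname{Tr}Q.$$

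Now average over the shadows. Lemma 1(ii) and (7) imply $\mathbb E\sum_aT_a^2\preceq\|K\|^2D^{|U|}I$, so $\mathbb E\operatorname{Tr}Q\le\|K\|^2D^{|U|}$. Thus

$$\mathbb E\|F(Y-\tilde\mu)\|\le C\|K\|^2LD^{|U|/2}/\sqrt n. \tag{10}$$

Equations (8)–(10) prove (6). ∎

Consider a whole stage with input $K$ and final family $K^*=K-A\otimes I$. By Lemma 2(i), every intermediate family has norm at most $R=2^{2^h}\|K\|$. Summing the norms of the subtracted operators gives $\|A\|\le R$ as well.

A set visited before $S$ is never contained in $S$. By Lemma 2(ii), each coefficient $\mu_S$ therefore remains unchanged after its own visit. Put $\lambda_S=\mathbb E|\mu_S(K^*)|^2$. All strict supersets of $S$ are visited before $S$, so (6) yields

$$\lambda_S\le\sum_{S\subsetneq S'\subseteq[h]}D^{|S'|-|S|}\lambda_{S'}+CR^2LD^{h-|S|}/\sqrt n.$$

Downward induction on $|S|$ gives $\lambda_S\le C_k\|K\|^2LD^{h-|S|}/\sqrt n$. For $S=\emptyset$ this reads

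$$\mathbb E\,\frac1J\sum_w\Big(\operatorname{Tr}K_w\rho^{\otimes\ell}-\operatorname{Tr}A_w\rho^{\otimes h}\Big)^2\le C_k\|K\|^2\frac{LD^h}{\sqrt n}. \tag{11}$$

The stage uses at most $2^h(h+1)n$ shots.

There are $\lceil k/m\rceil$ stages, each with $h\le j$. Their inputs have norm at most $C_k$ for every measurement record. Each stage uses fresh copies, so (11) applies conditionally on the preceding stages. The errors telescope, and the triangle inequality in $L^2$ proves (3).

The shot bound follows from $D^j\le2^j\big(1+(3d/n)^j\big)$. ∎

## Appendix C: Proof of Theorem 2

We follow the likelihood-ratio approach to adaptive measurements [5]. The first lemma is a standard form of Hellinger subadditivity.

**Lemma 3.** *Let $\tau_0,\dots,\tau_M$ be states whose supports lie in that of $\tau_0$. Suppose that every $E\succeq0$ with $\operatorname{Tr}E\tau_0>0$ satisfies*

$$\frac1M\sum_{i=1}^M\left(\sqrt{\frac{\operatorname{Tr}E\tau_i}{\operatorname{Tr}E\tau_0}}-1\right)^2\le\delta .$$

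*Let $P_i$ be the law of the record of $N$ adaptive measurements, each on a fresh copy of $\tau_i$. Then*

$$\frac1M\sum_i\operatorname{TV}(P_0,P_i)\le2\sqrt{N\delta}+5N\delta .$$

*Proof.* Fix $i$. Write the conditional likelihood ratio of shot $t$ as $(1+x_t)^2$ with $x_t\ge-1$, and let $\eta_i=\mathbb E_0\sum_tx_t^2$.

The ratio has conditional mean one, so $\mathbb E_0[x_t\mid\text{past}]=-\frac12\mathbb E_0[x_t^2\mid\text{past}]$. Separating this drift from the martingale part gives $\mathbb E_0|\sum_tx_t|\le\sqrt{\eta_i}+\eta_i/2$.

We also have

$$\Big(1-\prod_t(1+x_t)^2\Big)_+\le2\Big|\sum_tx_t\Big|+4\sum_tx_t^2 .$$

This is immediate if some $x_t<-1/2$. Otherwise it follows from $\log(1+x)\ge x-x^2$.

Taking expectations gives $\operatorname{TV}(P_0,P_i)\le2\sqrt{\eta_i}+5\eta_i$. The average of the $\eta_i$ is at most $N\delta$, and concavity finishes the proof. ∎

The next lemma combines online learning of quantum states [18] with a sample-compression argument.

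**Lemma 4.** *Let $m<k$ be fixed and $d$ sufficiently large. Let $1\le r\le d$, $b=d/r$ and $1\le M\le d^k$. There are rank-$r$ projectors $\Pi_1,\dots,\Pi_M$ such that, with $\Lambda_i=(b\Pi_i)^{\otimes m}$, every state $\tau$ on $m$ registers satisfies*

$$\frac1M\sum_i\big(\sqrt{\operatorname{Tr}\Lambda_i\tau}-1\big)^2\le\delta:=C_k\log^3d\,\Big(\frac{b^m}M+\frac1r\Big). \tag{12}$$

*Proof.* Choose the projectors independently from the Haar measure. By Schur–Weyl duality and the hook-content formula, $\mathbb E(b\Pi)^{\otimes s}$ acts on the component of a Young diagram as the scalar

$$\prod_\square\frac{1+c_\square/r}{1+c_\square/d},$$

where the contents satisfy $|c_\square|<s$. Using $s=m$ and $s=2m$, we obtain, for every fixed state $\sigma$,

$$\mathbb E(\operatorname{Tr}\Lambda_i\sigma-1)^2\le C_k/r. \tag{13}$$

Let $t$ be a power of two with $r^{-1/2}\le t\le b^m$, and put $\phi(t)=\min(t,t^2)$. Call $i$ *deviant* if $|\operatorname{Tr}\Lambda_i\tau-1|\ge t$. Say that $\sigma$ *exposes* $i$ if $|\operatorname{Tr}\Lambda_i\sigma-1|>t/2$.

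Start from $\sigma=I/d^m$. While some deviant $i$ is not exposed, set $x=\operatorname{Tr}\Lambda_i\tau$ and $y=\operatorname{Tr}\Lambda_i\sigma$. Then replace $\sigma$ by the normalization of

$$\exp\big(\log\sigma+\eta\,\Pi_i^{\otimes m}\big),\qquad\eta=\operatorname{sign}(x-y)\min(t,1)/6.$$

Here $|x-y|\ge t/2$ and $y\le1+t/2$. By the Golden–Thompson inequality, the relative entropy $\operatorname{Tr}\tau(\log\tau-\log\sigma)$ decreases by at least

$$b^{-m}\big(\eta x-(e^\eta-1)y\big)\ge b^{-m}\big(\eta(x-y)-\eta^2y\big)\ge\frac{\phi(t)}{24b^m}.$$

The relative entropy is initially at most $m\log d$. The process therefore stops after at most $s=\lfloor24mb^m\log d/\phi(t)\rfloor$ updates, with every deviant index exposed.

Whatever $\tau$ is, the updates are described by one of at most $(2M+1)^s$ sequences of signed indices. For a fixed sequence, $\sigma$ depends only on the projectors named in it. Conditionally on those, the other indices are exposed independently, each with probability at most $p=C_k/(rt^2)$ by (13).

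The exponential Markov inequality shows that more than $2Mp+u$ of them are exposed with probability at most $e^{-u}$. Take $u=s\log(2M+1)+\log d$, and apply a union bound over all sequences and the $O_k(\log d)$ values of $t$. With positive probability, for all $\tau$ and $t$ simultaneously,

$$\phi(t)\cdot\#\{\text{deviant }i\}\le\phi(t)(s+2Mp+u)\le C_k\big(b^m\log^2d+M/r\big).$$

Finally, $(\sqrt x-1)^2\le\phi(|x-1|)$. An index with $|\operatorname{Tr}\Lambda_i\tau-1|<2r^{-1/2}$ contributes at most $4/r$ to the sum in (12). Every other index has deviation in $[t,2t)$ for one of our values of $t$, and contributes at most $4\phi(t)$. Summing over $t$ proves (12). ∎

For parts (a) and (b), take $M=\lfloor b^k/(100\,k!)\rfloor$. Let $O$ project onto the span of the ranges of all $\Pi_i^{\otimes k}$. Then $q_O(\rho)=1$ whenever $\rho$ is supported in the range of some $\Pi_i$, while

$$\operatorname{Tr}O\le Mr^k\le d^k/(100\,k!). \tag{14}$$

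**Part (a).** Choose $r=\lceil d^{j/(j+1)}\rceil$, so that $\delta\le C_kd^{-j/(j+1)}\log^3d$. By (14), $q_O(I/d)\le0.01$.

Either task in (a) distinguishes $I/d$ from every $\Pi_i/r$, which requires total variation at least $1/3$. Lemma 3 applies to $\tau_0=(I/d)^{\otimes m}$ and $\tau_i=(\Pi_i/r)^{\otimes m}$, by (12) with $\tau=E/\operatorname{Tr}E$. Hence $N\delta$ is at least a positive absolute constant.

**Part (b).** Choose $r=\lceil d^{2j/(2j+1)}\rceil$, so that $\delta\le C_kd^{-j/(2j+1)}\log^3d$.

For a Haar-random pure state $\psi$ on $\mathbb C^d$, equations (4) and (14) give $\mathbb Eq_O(\psi)\le0.01$. Thus $q_O(\psi)\le1/3$ with probability at least $0.97$. An evaluator must distinguish this ensemble from a Haar-random state in the range of each $\Pi_i$, with total variation at least $0.3$.

We use Bombieri's inequality [19]: for homogeneous polynomials $P,Q$ and a standard complex Gaussian vector $g$,

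$$\mathbb E|P(g)Q(g)|^2\ge\mathbb E|P(g)|^2\,\mathbb E|Q(g)|^2.$$

Refine each measurement to rank one. The likelihood of a fixed record is then $\prod_{t\le N}|P_t(\psi)|^2$, with each $P_t$ homogeneous of degree $m$. Let $\psi$ be Haar-random in a subspace of dimension $r'\ge r$. Separating the Gaussian radius from its direction gives

$$\mathbb E\prod_t|P_t(\psi)|^2\ge\frac{[r'(r'+1)\cdots(r'+m-1)]^N}{r'(r'+1)\cdots(r'+mN-1)}\prod_t\mathbb E|P_t(\psi)|^2 .$$

The prefactor is at least $1-(mN)^2/(2r)$. Resampling $\psi$ before every shot therefore changes the law of the record by at most $(mN)^2/(2r)$ in total variation.

After resampling, the two hypotheses supply $\tau_0=P_{\rm sym}/\operatorname{Tr}P_{\rm sym}$ and $\tau_i=\gamma\Lambda_i\tau_0$. Here $P_{\rm sym}$ is the symmetric projector on $m$ registers, and $1-C_k/r\le\gamma\le1$.

The likelihood ratio of an effect $E$ is $\gamma\operatorname{Tr}\Lambda_i\tau$, where $\tau\propto P_{\rm sym}EP_{\rm sym}$. Lemma 3 thus applies with $\delta'=2\delta+C_k/r^2$, and

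$$0.3\le(mN)^2/r+2\sqrt{N\delta'}+5N\delta' .$$

This proves (b).

**Part (c).** By padding, it suffices to treat $k=2$ and $d=2d'$ with $d'$ even. Apply Lemma 4 in dimension $d'$ with $m=1$, $r=d'/2$ and $M=d'$. Then $\delta\le C\log^3d/d$. Define

$$\rho_i^0=\tfrac12|i\rangle\langle i|\oplus\tfrac1{2d'}I,\qquad\rho_i^1=\tfrac12|i\rangle\langle i|\oplus\tfrac1{2r}\Pi_i.$$

Put $X_i=|i\rangle\langle i|\oplus0$ and $Z_i=0\oplus(2\Pi_i-I)$. The observable

$$O=\sum_i(X_i\otimes Z_i+Z_i\otimes X_i)$$

has norm one, with $q_O(\rho_i^0)=0$ and $q_O(\rho_i^1)=1/2$. An evaluator must distinguish these two states for every $i$.

Both states are mixtures of the two direct summands. Reveal which summand was used in each shot, which can only increase total variation. Shots in the first summand have the same law under both hypotheses, and in a fixed design they do not affect the other shots.

The remaining shots measure $I/d'$ or $\Pi_i/r$ by a procedure independent of $i$. Lemma 3 bounds the average total variation by $2\sqrt{N\delta}+5N\delta$, which must be at least $1/3$. This proves (c). ∎

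## Appendix D: Proof of Theorem 3

Set $O^{(0)}=O$. Obtain $O^{(i)}$ from $O^{(i-1)}$ by contracting its last $m$ registers with copies of $\sigma$, or all its registers if fewer remain. Call the contracted registers the block, and put

$$K^{(i)}=O^{(i-1)}-O^{(i)}\otimes I.$$

There are at most $k$ such operators, each of norm at most 2. Their expectation values on copies of $\rho$ sum to $q_O(\rho)-q_O(\sigma)$. Each vanishes when its block is contracted with copies of $\sigma$.

A *trial* for $K=K^{(i)}$ takes fresh shadows on the $s\le j$ registers outside the block. It then measures $T=K[\hat\rho_1\otimes\cdots\otimes\hat\rho_s]$ a total of $n$ times. Let $x$ be the expectation value of $T$ given the shadows, and let $\bar y$ be the sample mean. Lemma 1(ii) gives

$$\mathbb E(\bar y-x)^2\le4D^j/n. \tag{15}$$

If $\rho=\sigma$, then $x=0$ for every realization of the shadows.

Under the alternative, some $K^{(i)}$ has expectation value of modulus at least $\epsilon/k$. Suppose it is positive; the other case is symmetric. Replace $\rho$ by $\hat\rho_1,\dots,\hat\rho_s$ one register at a time. Given the earlier replacements, each increment has the form $\operatorname{Tr}X(\hat\rho-\rho)$ for a fixed Hermitian $X$. By Lemma 1(iii), it is nonnegative with probability at least $p_0$. Consequently,

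$$\Pr(|x|\ge\epsilon/k)\ge p_0^{\,j}.$$

Run $\lceil2p_0^{-j}\rceil$ independent trials for each $i$. Reject $\rho=\sigma$ if any trial has $|\bar y|\ge\epsilon/(2k)$.

Under the alternative, some trial has $|x|\ge\epsilon/k$ except with probability $e^{-2}<1/6$. If $n\ge C_kD^j/\epsilon^2$, then (15), Markov's inequality and a union bound show that all trials have $|\bar y-x|<\epsilon/(2k)$ except with probability $1/6$. The test then succeeds with probability at least $2/3$ under either hypothesis.

The condition on $n$ holds for $n=\big\lceil C_k\big((d^j/\epsilon^2)^{1/(j+1)}+\epsilon^{-2}\big)\big\rceil$, and the test uses at most $C_kn$ shots. ∎

## References

[1] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Quantum circuit learning, Phys. Rev. A **98**, 032309 (2018).

[2] M. Schuld, A. Bocharov, K. M. Svore and N. Wiebe, Circuit-centric quantum classifiers, Phys. Rev. A **101**, 032308 (2020).

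[3] X. Hou, G. Zhou, Q. Li, S. Jin and X. Wang, A duplication-free quantum neural network for universal approximation, arXiv:2211.11228.

[4] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[5] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, arXiv:2111.05881.

[6] A. Anshu, Z. Landau and Y. Liu, Distributed quantum inner product estimation, arXiv:2111.03273.

[7] Z. Li, D. Chen, D. Qin, Y. Yang and Y. Zhou, Quantum nonlinear properties from a single measurement setting, arXiv:2605.09958.

[8] Z. Liu, Optimal single-copy estimation of quantum state moments: the power of adaptivity, arXiv:2609.37781.

[9] S. Chen, J. Cotler, H.-Y. Huang and J. Li, A hierarchy for replica quantum advantage, arXiv:2111.05874.

[10] Q. Ye, Z. Liu and D.-L. Deng, Exponential advantage from one more replica in estimating nonlinear properties of quantum states, arXiv:2509.24000.

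[11] J. Nöller, V. T. Tran, M. Gachechiladze and R. Kueng, An infinite hierarchy of multi-copy quantum learning tasks, arXiv:2510.08070.

[12] S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, arXiv:1411.5729; S. Bravyi, D. Gosset, D. Grier and L. Schaeffer, Classical algorithms for Forrelation, arXiv:2102.06963.

[13] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. **19**, 293 (1948).

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections **2**, 335 (2008).

[15] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A **53**, 204001 (2020).

[16] S. Chen, W. Gong and Z. Zhang, Adaptivity can help exponentially for shadow tomography, arXiv:2412.19022.

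[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. **12**, 389 (2012).

[18] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, Online learning of quantum states, arXiv:1802.09025.

[19] B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, Products of polynomials in many variables, J. Number Theory **36**, 219 (1990).
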